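# How to Staff for Batches When Service Is Not Exponential: A Sharp Bound for Decreasing Failure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daw, Hampshire and Pender showed that when the size and the rate of batches both grow, a queue with exponential service has the Halfin–Whitt delay probability. We determine how far this can be extended to service times with decreasing failure rate (DFR). Consider a stationary first-come-first-served queue with Poisson batch epochs and independent, identically distributed DFR service times of finite mean. Staff it $\beta$ infinite-server standard deviations above its offered load. We prove that, as batch size and rate grow, the probability of delay is at most $2(1-\Phi(\beta))$, and we give an explicit error term for every finite system. Weibull service times with shape tending to zero attain this value, so the bound cannot be lowered. Consequently, the peakedness approximation can understate the delay probability by a factor approaching two. The smallest safety coefficient that asymptotically meets a target $\epsilon$ for every DFR law is exactly $\Phi^{-1}(1-\epsilon/2)$.

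## 1. Introduction

*A queue does not forget a bad stretch.* Staffing rules usually start from the infinite-server queue, whose present state records only who has not yet finished. A system with finitely many servers also carries the backlog from every earlier moment at which it was full. The difficulty in staffing is to price that backlog.

For batch arrivals, Daw, Hampshire and Pender (2019), hereafter DHP, price it exactly when service is exponential. Suppose that the batch size $n$ and batch rate $\lambda$ both grow polynomially in a scaling parameter, and that the safety staffing is $\beta$ standard deviations of the infinite-server queue. Their Theorem 4 shows that the probability that all servers are busy tends to

$$H(\beta)=\left(1+\frac{\beta\,\Phi(\beta)}{\varphi(\beta)}\right)^{-1},$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. They note that this agrees with the peakedness approximation, which uses the same formula for any service distribution once the standard deviation has been adjusted. It is natural to ask whether their theorem extends in this way.

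We show that it does not. We also find its exact worst case over the DFR class, which contains the hyperexponential, Lomax, and shape-below-one Weibull and gamma distributions.

### 1.1. Contributions and Organization

Write $\bar\Phi=1-\Phi$. For Poisson batch epochs, our results are a bound and an example that meets it.

1. *The bound.* Under DFR service, **the limiting delay probability in the large batch-and-rate regime is at most $2\bar\Phi(\beta)$**, twice the infinite-server tail (Theorem 2). This follows from a first-passage inequality that holds for all parameter values and uses no normal approximation (Theorem 1).
2. *The example.* **Service times spread over many time scales attain $2\bar\Phi(\beta)$** (Theorem 3). The scaled number of idle servers then converges to a Brownian motion absorbed at zero. Weibull laws with small shape are DFR examples.

Together these give the exact worst-case staffing coefficient (Corollary 1).

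Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the bound, Section 5 gives the example, Section 6 compares the resulting staffing levels, and Section 7 concludes. The proofs are in the appendix.

## 2. Staffing Context and Literature Review

### 2.1. Many-Server Asymptotics and the Peakedness Formula

The function $H$ is due to Halfin and Whitt (1981). Explicit limits are also known for deterministic service (Jelenković et al. 2004) and for exponential service with an atom at zero (Whitt 2005). For broader classes the stationary limit is characterized implicitly (Gamarnik and Momčilović 2008, Aghajani and Ramanan 2020). The peakedness approximation is developed by Whitt (1992, 2004).

The closest bounds we know are those of Goldberg (2013) and Goldberg and Li (2017). They cover general renewal arrivals and general service, but their constants depend on moments of the service time and are not sharp. Hong (2025) bounds the mean queue length. Gupta et al. (2010) use widely separated service scales to show that two moments do not determine the mean wait. Our bound is for a narrower model. In exchange it is sharp, needs only a finite service mean, and in the limit involves no parameter other than $\beta$.

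### 2.2. Batch Arrival Queues and the Tools Used Here

DHP connect large batches to shot noise and storage processes for general service on finite horizons. Their steady-state results assume exponential service, as do the recent results of Jin et al. (2026) on heavy-tailed batches.

Like DHP, we start from the convolution identity of Reed (2009). The DFR assumption enters through the theorem of Kaluza (1928) on log-convex sequences; Brown (1980) develops related renewal theory. We also use Stein's method, the reflection principle, and the iteration familiar from Hopf's maximal ergodic lemma. The step that we believe is new combines conservation of mean idleness with a stopping time that looks backward through the arrivals.

## 3. Model and Preliminaries

Batches arrive at the epochs of a Poisson process of rate $\lambda$. Their sizes are independent copies of a positive integer variable $B$ with $E[B^3]<\infty$. Service times are independent copies of $S>0$, independent of the arrivals, with distribution $G$, tail $\bar G=1-G$, and finite mean. We call $G$ **DFR** if $\bar G$ is positive and log-convex on $[0,\infty)$.

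There are $c$ servers, working first-come-first-served. Let $m=\lambda E[B]$ and $a=mE[S]$, and assume $a<c$. We use the stationary version of the queue on the whole time axis (see Asmussen 2003, Chapter XII). Let $Q(t)$ be the number in system, and write

$$L(t)=(Q(t)-c)^+,\qquad I(t)=(c-Q(t))^+$$

for the numbers of waiting customers and idle servers. We omit the argument when $t=0$. Following DHP, $P(Q\ge c)$ is the *exceedance probability*. With $B$ independent of $Q$, $P(Q+B>c)$ is the probability that some member of an arriving batch waits.

Customer $j$, in order of service, arrives at $A_j$, starts at $T_j$, and has service time $S_j$. The start $T_j$ is determined by the arrivals up to $A_j$ and by $(S_i)_{i<j}$. The arrival times and the start times are stationary point processes, each of intensity $m$. For an integrable function $h$ on $[0,\infty)$, put

$$A[h]=\sum_{A_j\le0}h(-A_j)-m\int_0^\infty h,\qquad K[h]=\sum_{T_j\le0}h(-T_j)-m\int_0^\infty h .$$

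Both have mean zero. By Campbell's formula,

$$E\big[A[h]^2\big]=\lambda E[B^2]\int_0^\infty h^2,\qquad E\big|K[h]\big|\le 2m\int_0^\infty|h|. \tag{1}$$

The shot noise of DHP is $\psi(t)=\sum_{A_j\le t}\bar G(t-A_j)$, which has mean $a$. Define

$$\sigma^2=\lambda E[B^2]\int_0^\infty\bar G^2,\qquad \beta=\frac{c-a}{\sigma},\qquad \gamma=\frac{\lambda E[B^3]}{\sigma^3}\int_0^\infty\bar G^3,\qquad \eta^2=\frac{m}{\sigma^2}\int_0^\infty G\bar G .$$

Here $\sigma^2$ is the variance of the shot noise and $\gamma$ is its skewness. The infinite-server queue has variance $\sigma^2(1+\eta^2)$, so $\eta$ measures the extra noise from individual service times. For batches of fixed size $n$, with $E[S]=1$ and $z=\int\bar G^2$,

$$\sigma=n\sqrt{\lambda z},\qquad \gamma\le(\lambda z)^{-1/2},\qquad \eta\le(nz)^{-1/2}. \tag{2}$$

Thus, for fixed $G$, large rates remove $\gamma$ and large batches remove $\eta$.

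## 4. Staffing for DFR Service: From Shot Noise to Reflection

### 4.1. A First-Passage Bound from the Shot Noise

Accumulate the centered shot noise backward from the present:

$$R_\theta=\sigma^{-1}A\big[\bar G\,\mathbf 1_{[0,\theta]}\big],\qquad 0\le\theta\le\infty .$$

This is a martingale in $\theta$ with independent increments and only upward jumps. Its terminal value is $R_\infty=(\psi(0)-a)/\sigma$. For $y>0$, let $\tau_y=\inf\{\theta:R_\theta\le-y\}$.

**Theorem 1.** *If $G$ is DFR, then for every $y>0$,*

$$E\big[(y-I/\sigma)^+\big]\le E\big[(y+R_\infty-\beta)^+;\ \tau_y=\infty\big]+\eta .$$

The left side is at least $yP(Q\ge c)$, and the expectation on the right involves only the shot noise. In DHP's pure large batch regime, where $\lambda$ is fixed and $n\to\infty$, the term $\eta$ vanishes. The theorem therefore gives a steady-state staffing bound in that regime too, although the shot noise is not normal there.

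The idea is as follows. The mean of $I/\sigma$ is always $\beta$, so idleness can be rare only if it is sometimes large. A lull in recent arrivals can create $y$ extra units of idleness. However, the arrivals before that lull are independent of it, and under DFR service they leave, on average, at most about $\beta$ units of spare capacity. This limits how large idleness can be.

### 4.2. The Bound for Large Batches and Large Rates

Let $W$ be a standard Brownian motion started at $\beta$. Let $W^*_\beta$ equal $W_1$ if $W$ stays positive on $[0,1]$, and zero otherwise. Optional stopping gives $E[W_\beta^*]=\beta$. The reflection principle gives

$$P(W^*_\beta=0)=2\bar\Phi(\beta),\qquad E\big[(y-W^*_\beta)^+\big]=\int_{\beta-y}^{\beta+y}\bar\Phi(x)\,dx . \tag{3}$$

**Theorem 2.** *If $G$ is DFR, then for every $y>0$,*

$$E\big[(y-I/\sigma)^+\big]\le E\big[(y-W^*_\beta)^+\big]+2\gamma+\eta . \tag{4}$$

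*Moreover,*

$$P(Q\ge c)\le2\bar\Phi(\beta)+(2\gamma+\eta)^{2/3},$$

$$P(Q+B>c)\le2\bar\Phi(\beta)+\big(2\gamma+\eta+E[B]/\sigma\big)^{2/3}.$$

By (2), for fixed $G$ and batches of size $n$, both errors in the probability bounds are $O(\lambda^{-1/3}+n^{-1/3})$, uniformly in $c$. Inequality (4) says that absorbed Brownian motion asymptotically dominates the scaled idleness in the convex order.

## 5. Service on Many Time Scales: Attaining the Bound

The variance $\sigma^2$ is proportional to $\int x\bar G(x)^2\,d(\log x)$. The largest share contributed by any one time scale is therefore measured by

$$\omega^2=\frac{\sup_{x>0}x\bar G(x)^2}{\int_0^\infty\bar G^2}.$$

When $\omega$ is small, the load fluctuates on many scales. A queue then forms whenever the slower fluctuations, added up to some scale, exhaust the safety staffing. This turns a normal tail into a Brownian hitting probability.

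**Theorem 3.** *Consider a sequence of queues as in Section 3, not necessarily with DFR service. Suppose that $\beta\to\beta_0\in(0,\infty)$ and $\gamma,\eta,\omega\to0$. Then $I/\sigma\Rightarrow W^*_{\beta_0}$, and both $P(Q>c)$ and $P(Q\ge c)$ tend to $2\bar\Phi(\beta_0)$.*

Familiar families satisfy the condition on $\omega$.

**Proposition 1.** *A Weibull law with shape $1/r$ has $\omega^2\le(2\pi r)^{-1/2}$. A lognormal law whose logarithm has standard deviation $s$ has $\omega^2\le1/(s\sqrt\pi)$.*

Weibull laws with $r\ge1$ are DFR, so Theorem 2 is sharp, including (4) for every $y$.

**Corollary 1.** *Fix $\beta_0>0$. Take batches of size $n$, set $c=\lceil a+\beta_0\sigma\rceil$, and let $\lambda,n\to\infty$ at any relative rates, with $G$ fixed. Then, over DFR laws of mean one,*

$$\sup_{G}\ \limsup P(Q\ge c)=\sup_{G}\ \liminf P(Q\ge c)=2\bar\Phi(\beta_0).$$

*Hence this rule asymptotically meets a target $\epsilon\in(0,1)$ for every such law if and only if $\beta_0\ge\Phi^{-1}(1-\epsilon/2)$.*

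The example also reaches the pure large batch regime. Take Weibull service with shape $1/r$ and hold the load in batches, $\rho=\lambda E[S]$, fixed. Since $\int\bar G^{\,k}=k^{-r}E[S]$,

$$\gamma=\rho^{-1/2}\big(2^{3/2}/3\big)^{r},\qquad \eta^2=(2^r-1)/n,\qquad \sigma/a=\rho^{-1/2}2^{-r/2}.$$

Let $r\to\infty$ and $n2^{-r}\to\infty$, with $c=\lceil a+\beta_0\sigma\rceil$. Theorem 3 applies, so the exceedance probability tends to $2\bar\Phi(\beta_0)$ while the utilization tends to one. The low utilization that DHP find under large batches is thus not uniform over service distributions.

## 6. Contrasting the Peakedness and Worst-Case Staffing Levels

The table shows the consequences of Corollary 1.

| Target $\epsilon$ | Peakedness coefficient $H^{-1}(\epsilon)$ | Its worst limiting exceedance over DFR laws | Smallest safe coefficient |
|---|---|---|---|
| 0.20 | 1.06 | 0.29 | 1.28 |
| 0.10 | 1.42 | 0.16 | 1.64 |
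| 0.05 | 1.74 | 0.082 | 1.96 |
| 0.01 | 2.37 | 0.018 | 2.58 |

Since $H(\beta)\sim\bar\Phi(\beta)$ as $\beta\to\infty$, the worst-case ratio of actual to intended exceedance tends to two as the target tightens. The remedy is to use the two-sided normal quantile. The resulting rule needs only $E[S]$ and $\int\bar G^2=E[\min(S_1,S_2)]$ from the service distribution.

## 7. Discussion and Conclusion

The order $n\sqrt\lambda$ of safety staffing found by DHP holds throughout the DFR class, but their limiting formula does not. The best upper bound in terms of $\beta$ alone is $2\bar\Phi(\beta)$.

The results have three limitations. First, the extremal laws are highly variable, so $H$ may still be accurate for moderately variable service. Second, the upper bound needs $\eta$ to be small, and it gives no sharp conclusion for single arrivals. Third, we have not proved the upper bound without the DFR assumption. That assumption is needed only in Lemma 2, and whether the lemma holds for every service distribution is left open.

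## Appendix A. Proofs of the Upper Bounds

### A.1. Two Supporting Lemmas

Define

$$X(t)=\sum_{T_j\le t}\bar G(t-T_j),\qquad \xi(t)=c-I(t)-X(t),$$

and, for $\theta\ge0$,

$$Z_\theta=\beta-(R_\infty-R_\theta)-\sigma^{-1}\int_{(\theta,\infty)}L(-s)\,G(ds).$$

The variable $Z_\theta$ is a scaled forecast, made at time $-\theta$, of the spare capacity at time zero. The first lemma is a stationary, truncated form of Reed's identity.

**Lemma 1.** *For any $G$, we have $E[\xi]=0$, $E[\xi^2]=\sigma^2\eta^2$, and $E[I]=\sigma\beta$. For each fixed $\theta\ge0$, almost surely,*

$$\sigma Z_\theta=c-a-K\big[\bar G\,\mathbf 1_{(\theta,\infty)}\big]-\bar G(\theta)L(-\theta). \tag{5}$$

*In particular, for each fixed $t$, almost surely,*

$$Q(t)=\psi(t)+\xi(t)+\int_{(0,\infty)}L(t-s)\,G(ds). \tag{6}$$

*Proof.* Since $c-I$ is the number in service,

$$\xi=\sum_j\mathbf 1\{T_j\le0\}\big(\mathbf 1\{S_j>-T_j\}-\bar G(-T_j)\big).$$

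Given the arrivals and $(S_i)_{i<j}$, term $j$ has mean zero and variance $\mathbf 1\{T_j\le0\}(G\bar G)(-T_j)$. The terms are therefore orthogonal, and Campbell's formula gives the two moments of $\xi$. Also $E[X(0)]=a$, so $E[I]=c-a$.

Almost surely, nobody arrives or starts at exactly $-\theta$. For a customer with $A_j<-\theta$,

$$\bar G\big(\max(\theta,-T_j)\big)-\bar G(-A_j)=G\{s>\theta:\ A_j\le-s<T_j\}.$$

Sum this over all such customers. The right side sums to $\int_{(\theta,\infty)}L(-s)\,G(ds)$. The first term on the left sums to $\sum_{T_j<-\theta}\bar G(-T_j)+\bar G(\theta)L(-\theta)$, which is finite. Centering gives (5). Taking $\theta=0$, and using $Q=X+\xi+L$ and stationarity, gives (6). ∎

We will use the consequence $E[\xi^-]=E|\xi|/2\le\sigma\eta/2$.

**Lemma 2.** *If $G$ is DFR, then $E[Z_\theta^+]\le\beta+\eta/2$ for every $\theta>0$.*

*Proof.* We use Kaluza's theorem in the following form. If $u_0=1$, $u_i>0$, and $u_i^2\le u_{i-1}u_{i+1}$, then the numbers $f_i$ defined by $u_l=\sum_{i=1}^l f_iu_{l-i}$ for $l\ge1$ are nonnegative. If also $\sum u_i<\infty$, then $\sum f_i=1-1/\sum u_i<1$. Thus $u_i$ is the probability of a renewal at $i$ in a terminating renewal process.

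Fix a positive integer $\ell$, put $d=\theta/\ell$, and apply this to $u_i=\bar G(id)$. Let $p_i$ be the probability that the first renewal at or after $\ell$ occurs at $\ell+i$. Then

$$p_i\ge0,\qquad\sum_ip_i\le1,\qquad u_{\ell+l}=\sum_{i=0}^lp_iu_{l-i}\quad(l\ge0).$$

Put $g(x)=\bar G(x)$ and $g_d(x)=u_{\lfloor x/d\rfloor}$ for $x\ge0$, and let both vanish for $x<0$. The last identity says that

$$g_d(x)\mathbf 1\{x\ge\theta\}=\sum_ip_i\,g_d(x-\theta-id).$$

Since $\bar G$ is monotone, $\|g_d-g\|_1\le d$. Hence

$$\Big\|\,\bar G\,\mathbf 1_{(\theta,\infty)}-\sum_ip_i\,g(\cdot-\theta-id)\Big\|_1\le2d .$$

Write $Y=K[\bar G\,\mathbf 1_{(\theta,\infty)}]$. By (1),

$$E\Big|\,Y-\sum_ip_i\big(X(-\theta-id)-a\big)\Big|\le4md .$$

The capacity constraint $I(t)\ge0$ gives $X(t)-a\le c-a+\xi(t)^-$. As $c>a$ and $\sum p_i\le1$, it follows that

$$E\big[(Y-(c-a))^+\big]\le\sigma\eta/2+4md .$$

Let $\ell\to\infty$. Finally, (5) and $E[Y]=0$ give

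$$\sigma E[Z_\theta^+]\le E\big[(c-a-Y)^+\big]=c-a+E\big[(Y-(c-a))^+\big]\le\sigma(\beta+\eta/2).\qquad∎$$

### A.2. Proof of Theorem 1

Write $\tau=\tau_y$. Since $L\ge0$, the definition of $Z$ gives

$$Z_0\le Z_\theta-R_\theta\quad\text{for all }\theta,\qquad Z_0\le\beta-R_\infty . \tag{7}$$

The variable $Z_\theta$ depends only on the batches arriving before $-\theta$ and their service times. It is therefore independent of $(R_s)_{s\le\theta}$.

Put $\tau^{(k)}=2^{-k}\lceil2^k\tau\rceil$. For each $\theta$, the event $\{\tau^{(k)}=\theta\}$ is independent of $Z_\theta$. Summing Lemma 2 over the possible values of $\tau^{(k)}$ gives

$$E\big[Z^+_{\tau^{(k)}};\ \tau<\infty\big]\le(\beta+\eta/2)\,P(\tau<\infty).$$

The path $\theta\mapsto Z_\theta$ is right-continuous, so by Fatou's lemma the same bound holds with $\tau$ in place of $\tau^{(k)}$.

On $\{\tau<\infty\}$ we have $R_\tau=-y$, because $R$ has no downward jumps. So (7) gives $Z_0-y\le Z_\tau$ on this event. Using the second part of (7) on $\{\tau=\infty\}$,

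$$\begin{aligned}E\big[(Z_0-y)^+\big]&\le\frac\eta2+\beta P(\tau<\infty)+E\big[(\beta-y-R_\infty)^+;\ \tau=\infty\big]\\&=\frac\eta2+E\big[(\beta-y-R_\tau)^+\big].\end{aligned}$$

The martingale $R$ is bounded in $L^2$, so $E[R_\tau]=0$. The last expectation thus equals

$$\beta-y+E\big[(y+R_\infty-\beta)^+;\ \tau=\infty\big].$$

By (6), $\sigma Z_0=c-Q+\xi$. Hence $(I/\sigma-y)^+\le(Z_0-y)^++\xi^-/\sigma$, which costs a further $\eta/2$ in expectation. Finally, $E[I/\sigma]=\beta$ gives

$$E\big[(y-I/\sigma)^+\big]=y-\beta+E\big[(I/\sigma-y)^+\big].$$

Combining these bounds proves the theorem. ∎

### A.3. Proof of Theorem 2

Let $N$ be standard normal. We first recall a standard estimate. Let $V$ be a centered Poisson sum with Lévy measure $\Pi$ on $(0,\infty)$ and finite cumulants $\kappa_i=\int x^i\,\Pi(dx)$, $i=2,3$. Then, for every 1-Lipschitz function $w$,

$$\big|E[w(V)]-E[w(\sqrt{\kappa_2}\,N)]\big|\le\kappa_3/\kappa_2 . \tag{8}$$

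To see this, rescale so that $\kappa_2=1$. The equation $f'(x)-xf(x)=w(x)-E[w(N)]$ has a bounded solution with $\|f''\|_\infty\le2$ (Chen et al. 2011, Lemma 2.4). The Mecke formula gives $E[Vf(V)]=\int x\,E[f(V+x)-f(V)]\,\Pi(dx)$. By Taylor's theorem, this differs from $E[f'(V)]$ by at most $\kappa_3$.

For $V=R_\infty-R_\theta$,

$$\frac{\kappa_3}{\kappa_2}=\frac{E[B^3]}{\sigma E[B^2]}\cdot\frac{\int_\theta^\infty\bar G^3}{\int_\theta^\infty\bar G^2}\le\gamma .$$

The inequality holds because the last ratio is a weighted average of the nonincreasing function $\bar G$ over $(\theta,\infty)$, and so is largest at $\theta=0$.

Now take the odd, 1-Lipschitz function $w(x)=(x-\beta)^+-(-x-\beta)^+$. On $\{\tau_y=\infty\}$ we have $y+R_\infty\ge0$. On $\{\tau_y<\infty\}$ we have $y+R_\infty=R_\infty-R_{\tau_y}$. Therefore

$$E\big[(y+R_\infty-\beta)^+;\ \tau_y=\infty\big]=E\big[w(y+R_\infty)\big]-E\big[w(R_\infty-R_{\tau_y});\ \tau_y<\infty\big].$$

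An odd function of a centered normal variable has mean zero. By the strong Markov property and (8), the last expectation is thus at most $\gamma$ in absolute value. Applying (8) to the first expectation as well, the right side is at most

$$E[w(y+N)]+2\gamma=\int_{\beta-y}^{\beta+y}\bar\Phi(x)\,dx+2\gamma .$$

Theorem 1 and (3) now give (4).

Since $|\bar\Phi''|\le\varphi(1)<1/4$, the integral is at most $2y\bar\Phi(\beta)+y^3/12$. We also have

$$\mathbf 1\{I=0\}\le\Big(1-\frac{I}{\sigma y}\Big)^+,\qquad \mathbf 1\{I<B\}\le\Big(1-\frac{I}{\sigma y}\Big)^++\frac{B}{\sigma y}.$$

So each of the two probabilities is at most $2\bar\Phi(\beta)+y^2/12+e/y$, where $e=2\gamma+\eta$ for the first and $e=2\gamma+\eta+E[B]/\sigma$ for the second. Taking $y=2e^{1/3}$ makes the error $\tfrac56e^{2/3}$. ∎

## Appendix B. Proofs of Sharpness

### B.1. A Supporting Lemma

Let $\Sigma_k$ be a random walk with $\Sigma_0=0$ and step distribution $G$, independent of the queue. Put $h_k(x)=P(\Sigma_k>x)/k$. Averaging over $k$ consecutive services, it turns out, removes the short time scales and retains the long ones.

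**Lemma 3.** *If $q=\bar G(\theta)>0$ and $k=\lceil1/q\rceil$, then*

$$\big\|h_k-\bar G\,\mathbf 1_{(\theta,\infty)}\big\|_2\le5\,\omega\,\|\bar G\|_2 .$$

*Proof.* Put $\varepsilon=\omega\|\bar G\|_2$, so that $\bar G(x)\le\varepsilon/\sqrt x$. Let $M$ be the largest of the first $k$ steps, and put $g_k(x)=P(M>x)/k$.

On $[0,\theta]$ we have $g_k\le1/k\le q$, so $\int_0^\theta g_k^2\le\theta q^2\le\varepsilon^2$. On $(\theta,\infty)$, Bonferroni's inequalities give

$$0\le\bar G-g_k\le(k-1)\bar G^2/2\le\bar G^2/(2q).$$

Hence

$$\int_\theta^\infty(\bar G-g_k)^2\le\frac1{4q^2}\int_0^\infty\min\big(q^4,\varepsilon^4/x^2\big)\,dx=\frac{\varepsilon^2}2 .$$

It remains to compare $h_k$ with $g_k$. They agree if $k=1$, so let $k\ge2$. Markov's inequality gives

$$P(\Sigma_k>x)\le\frac{kE[\min(S,x)]}{x}\le\frac{2k\varepsilon}{\sqrt x}.$$

Therefore

$$k^2\|h_k-g_k\|_2^2=\int_0^\infty P(M\le x<\Sigma_k)^2\,dx\le4k\varepsilon\,E\big[\sqrt{\Sigma_k}-\sqrt M\big]\le4k\varepsilon\,E\sqrt{\Sigma_k-M}.$$

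The steps can be coupled below $\varepsilon^2/U_i^2$, where the $U_i$ are independent and uniform on $(0,1)$. Their order statistics satisfy

$$E\big[U_{(2)}^{-1}\big]=k,\qquad E\big[U_{(j)}^{-2}\big]=\frac{k(k-1)}{(j-1)(j-2)}\quad(j\ge3).$$

The sum of all steps but the largest is increasing in each step. So, by Jensen's inequality,

$$E\sqrt{\Sigma_k-M}\le\varepsilon E\big[U_{(2)}^{-1}\big]+\varepsilon\Big(\sum_{j=3}^kE\big[U_{(j)}^{-2}\big]\Big)^{1/2}\le2k\varepsilon .$$

Thus $\|h_k-g_k\|_2\le\sqrt8\,\varepsilon$, and $\sqrt8+\sqrt{3/2}<5$. ∎

### B.2. Proof of Theorem 3

Let $E_\Sigma$ denote averaging over the random walk only. Substitute $L\ge Q-c$ into (6) repeatedly, and discard the final nonnegative term. For every $k\ge1$ this gives

$$Q-c\ge-k\sigma V_k,\qquad V_k=\frac1{k\sigma}\sum_{i=0}^{k-1}E_\Sigma\big[c-\psi(-\Sigma_i)-\xi(-\Sigma_i)\big]. \tag{9}$$

In particular, $Q>c$ whenever some $V_k$ is negative, and $I/\sigma\le V_1^+$.

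We have

$$\sum_{i<k}E\big[\bar G(x-\Sigma_i);\ \Sigma_i\le x\big]=\sum_{i<k}P(\Sigma_i\le x<\Sigma_{i+1})=kh_k(x),$$

and $\int h_k=E[S]$. The terms $c-\psi$ in $V_k$ therefore contribute $\beta-A[h_k]/\sigma$. The terms in $\xi$ have $L^2$ norm at most $\eta$, by stationarity and Minkowski's inequality. With $\theta$ and $k$ as in Lemma 3, (1) gives

$$\big\|V_k-(\beta-R_\infty+R_\theta)\big\|_{L^2}\le5\omega+\eta . \tag{10}$$

Fix a positive integer $J$. Choose $\infty=\theta_0>\theta_1>\dots>\theta_J=0$ such that

$$\int_{\theta_i}^\infty\bar G^2=\frac iJ\int_0^\infty\bar G^2 .$$

For $1\le i\le J$, put $k_i=\lceil1/\bar G(\theta_i)\rceil$, so that $k_J=1$. The increments $R_{\theta_{i-1}}-R_{\theta_i}$ are independent, with variance $1/J$ and third cumulant at most $\gamma$. By (8) and (10),

$$(V_{k_1},\dots,V_{k_J})\Rightarrow(W_{1/J},\dots,W_1),$$

where $W$ is a Brownian motion started at $\beta_0$. Then (9) gives $\liminf P(Q>c)\ge P(\min_iW_{i/J}<0)$. Letting $J\to\infty$,

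$$\liminf P(Q>c)\ge2\bar\Phi(\beta_0). \tag{11}$$

For the limit law, put $D=V_1\mathbf 1\{\min_iV_{k_i}\ge0\}$. By (9), $I/\sigma\le D$. Also,

$$D\Rightarrow D_J:=W_1\mathbf 1\{\min_iW_{i/J}\ge0\}.$$

The means converge too, because $V_1$ is bounded in $L^2$. Since $E[I/\sigma]=\beta$,

$$E\,|D-I/\sigma|=E[D]-\beta\longrightarrow E[D_J]-\beta_0 .$$

As $J\to\infty$, $D_J\to W^*_{\beta_0}$ almost surely and in $L^1$, so the right side tends to zero. Hence $I/\sigma\Rightarrow W^*_{\beta_0}$.

The portmanteau theorem, applied to the closed set $\{0\}$, gives $\limsup P(Q\ge c)\le2\bar\Phi(\beta_0)$. Together with (11), this completes the proof. ∎

### B.3. Proof of Proposition 1

The quantity $\omega$ does not depend on the unit of time. For $\bar G(x)=\exp(-x^{1/r})$,

$$\sup_xx\bar G(x)^2=\Big(\frac r{2e}\Big)^r,\qquad\int_0^\infty\bar G^2=2^{-r}\,\Gamma(1+r).$$

Stirling's inequality $\Gamma(1+r)\ge\sqrt{2\pi r}\,(r/e)^r$ gives the first bound.

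For $S=e^{sN}$, put $v(x)=e^{sx}\bar\Phi(x)^2$, so that $\omega^2=\max v\big/\big(s\int_{\mathbb R}v\big)$. The normal hazard rate has derivative at most one, so $(\log v)''\ge-2$. At a maximizer $x_0$, this gives $v(x)\ge v(x_0)e^{-(x-x_0)^2}$. Hence $\int v\ge\sqrt\pi\max v$, which is the second bound. ∎

### B.4. Proof of Corollary 1

For fixed $G$, (2) gives $\gamma,\eta\to0$ and $\sigma\to\infty$, so $\beta\to\beta_0$. Theorem 2 then bounds both suprema by $2\bar\Phi(\beta_0)$.

Suppose that, for some $\delta>0$, every DFR law of mean one had $\liminf P(Q\ge c)<2\bar\Phi(\beta_0)-\delta$. For each integer $r\ge1$, take the mean-one Weibull law with shape $1/r$. We could then choose $\lambda$ and $n$ so that

$$\gamma,\ \eta,\ |\beta-\beta_0|\le1/r\qquad\text{and}\qquad P(Q\ge c)<2\bar\Phi(\beta_0)-\delta .$$

By Proposition 1, this sequence satisfies the hypotheses of Theorem 3, which is a contradiction. The staffing statement follows by solving $2\bar\Phi(\beta_0)\le\epsilon$. ∎
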